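# SECOND-ORDER CONE HIERARCHIES WITH DIMENSION-FREE CONVERGENCE FOR NONCONVEX MINIMAX QUADRATIC OPTIMIZATION OVER A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct second-order cone programming (SOCP) relaxations of a set defined by m normalized quadratic inequalities in ℝⁿ, one of which is the unit ball. No hidden convexity or constraint qualification is assumed. Each relaxation contains the feasible set and lies in the convex hull of the points that violate no constraint by more than ε. For arbitrary Hessians, a disjunctive hierarchy reaches this accuracy at depth O(m² log(m/ε)), whatever the dimension, and has size n·exp(O(m³ log²(m/ε))). For separable constraints, a second hierarchy has size n·m^{O(1/ε²)} and serves all separable quadratic objectives at once. We prove that the exponent 1/ε² is optimal for SOCP relaxations with this property, when ε is small and m exceeds a fixed power of 1/ε. The results apply to minimax quadratic problems with a ball constraint and multiple nonconvex quadratic constraints, for which Jeyakumar and Li proposed the study of SOCP hierarchies.

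**Key words.** nonconvex quadratic programs, minimax programs, second-order cone programming, convex hulls, extended formulations

**AMS subject classifications.** 90C26, 90C47, 90C22, 90C20

## 1. Introduction

Nonconvex quadratic problems with several quadratic constraints have exact conic relaxations only under special conditions. Ben-Tal and den Hertog [6] obtained exact SOCP relaxations for certain separable problems with one or two constraints. Jeyakumar and Li [16] treated separable minimax problems whose epigraphical set is closed and convex. They concluded by proposing the study of SOCP hierarchies for minimax quadratic problems where exactness fails.

In this paper we consider the problem

$$
(P)\qquad \min_{x\in\mathbb R^n}\Big\{c^Tx+\max_{1\le i\le p}f_i(x)\ :\ g_j(x)\le0,\ j=1,\dots,q,\ \ \|x\|\le1\Big\},
$$

where f_i and g_j are arbitrary quadratic functions. It covers the two-trust-region problem, extended trust-region problems, max dispersion problems, and robust trust-region problems under polytope uncertainty.

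The epigraph of (P) reduces (section 6) to a set of the form

$$
F=\{x\in\mathbb R^n: h_i(x)\le0,\ i=1,\dots,m\},\qquad h_i(x)=x^TA_ix+a_i^Tx+\alpha_i .
$$

We call the system *normalized* if m ≥ 2 and

$$
h_1(x)=\|x\|^2-1,\qquad \|A_i\|\le1,\quad \|a_i\|\le1,\quad |\alpha_i|\le1, \tag{1.1}
$$

where ‖A_i‖ is the spectral norm. Put F_ε = {x : h_i(x) ≤ ε for all i}. We seek an SOCP-representable set K with

$$
F\subseteq K\subseteq \operatorname{co}F_\varepsilon . \tag{1.2}
$$

For every linear objective, the minimum over such a set lies between the minima over F_ε and F. The *size* of an SOCP is its number of three-dimensional cones, with a linear inequality counted as one cone.

Our results for normalized systems and 0 < ε ≤ 1 are as follows.

1. For arbitrary Hessians, (1.2) is achieved with size n·exp(O(m³ log²(m/ε))) (Theorem 3.1). For fixed m, this is linear in the dimension and quasi-polynomial in 1/ε.
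2. For diagonal Hessians, size n·m^{O(1/ε²)} suffices, even for the convex hull of the points (x₁,…,xₙ,x₁²,…,xₙ²) (Theorem 4.1). For fixed ε, this is polynomial in n and m.
3. For that lifted hull, size m^{Ω(1/ε²)} is necessary in the worst case when ε is small and m ≥ ε^{−C} (Theorem 5.1). This lower bound uses no complexity assumption.

Exact descriptions of co F are known under structural hypotheses, such as large eigenvalue multiplicity [24] or hidden hyperplane convexity [9]. Without such hypotheses, convergent hierarchies are available, including ones based on SOCP [2, 11] and on successive convexification [17]. In the moment hierarchy, level r uses matrices of order $\binom{n+r}{r}$, and the general error bounds decay as a power of r [4]. The linear formulations of Bienstock and Muñoz [8] are exponential in a treewidth parameter, which is of order n for dense Hessians.

For fixed m, Barvinok [5] and Bienstock [7] give polynomial algorithms based on real algebraic geometry. These solve one instance at a time and give no convex description of F. To our knowledge, no earlier relaxation satisfying (1.2) for arbitrary Hessians and fixed m was known to have size polynomial in n and quasi-polynomial in 1/ε.

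Section 2 shows that co F is determined by aggregated inequalities with fewer than 2m negative eigenvalues. Section 3 builds the general hierarchy on this fact. Sections 4 and 5 give the upper and lower bounds for separable systems. Section 6 returns to (P).

## 2. Convex hulls and a dimension condition

We write 𝔹 for the closed unit ball, Δ_m for the unit simplex in ℝᵐ, and co for the convex hull. For a symmetric matrix B, the matrix B₊ is obtained by replacing its negative eigenvalues by zero. For λ ∈ Δ_m, put h_λ = Σλ_i h_i and A(λ) = Σλ_i A_i. All systems are normalized, so |h_i| ≤ 3 on 𝔹. Constants implied by O(·) are absolute.

**Definition 2.1** (multipliers of small index). Let

$$
\Lambda=\{\lambda\in\Delta_m:\ A(\lambda)\text{ has fewer than }2m\text{ negative eigenvalues}\},
$$

where eigenvalues are counted with multiplicity.

The dimension conditions of [16] provide room to move from a relaxed solution to a feasible one. The next lemma shows that multipliers outside Λ always leave such room. The topological principle behind it is due to Agrachev; see [1]. We give a direct proof.

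**Lemma 2.1** (midpoint property). *Let ε ≥ 0. If h_λ(z) ≤ ε for all λ ∈ Λ, then z is the midpoint of two, possibly equal, points of F_ε.*

*Proof.* Put b_i = ε − h_i(z) and H = {w : ∇h_i(z)ᵀw = 0 for all i}. On the Euclidean space V = H × ℝᵐ, of dimension N say, consider the quadratic forms

$$
B_i(w,s)=w^TA_iw-b_i\|s\|^2 .
$$

We identify quadratic forms with symmetric operators.

For each λ ∈ Δ_m, the form B(λ) = Σλ_iB_i is nonpositive on a subspace of dimension m. If λ ∈ Λ, take {0} × ℝᵐ, since λᵀb ≥ 0. Otherwise, intersect the negative eigenspace of A(λ), of dimension at least 2m, with H, of codimension at most m. Thus B(λ)₊ has rank at most N − m, and the semialgebraic set

$$
Z=\bigcup_{\lambda\in\Delta_m}\operatorname{range}B(\lambda)_+
$$

has dimension at most (m − 1) + (N − m) < N. Choose e ∈ V \ Z. As Z is a union of subspaces, Z ∩ ℝe = {0}.

Suppose that max_i B_i(v) > 0 for every unit vector v ∈ V. Define

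$$
\lambda_i(v)=\frac{\max\{B_i(v),0\}}{\sum_j\max\{B_j(v),0\}},\qquad T(v)=B(\lambda(v))_+\,v .
$$

The map T is continuous and odd. It never vanishes, because vᵀT(v) ≥ Σλ_i(v)B_i(v) > 0. Its values lie in Z, so its projection onto e^⊥ never vanishes either. This contradicts the Borsuk–Ulam theorem.

Hence some (w,s) ≠ 0 satisfies B_i(w,s) ≤ 0 for all i. Since A₁ = I, we have s ≠ 0, and we may scale so that ‖s‖ = 1. Then h_i(z ± w) = h_i(z) + wᵀA_iw ≤ ε for all i. ∎

**Remark 2.1** (the tolerance cannot be removed). The set {(x,X) ∈ ℝ³ × S³ : ‖x‖² = 1/4, X = xxᵀ} is defined by 15 normalized inequalities. Its convex hull projects onto a base of the 3 × 3 positive semidefinite cone. That cone has no SOCP representation [12]. So (1.2) is in general impossible with ε = 0.

## 3. SOCP hierarchies for arbitrary Hessians

Fix 0 < ε ≤ 1, and put

$$
M=\big\lceil\max\{64m^2,\,7m/\varepsilon\}\big\rceil,\qquad \kappa=\frac mM,\qquad \theta=\frac{m}{2M^2}. \tag{3.1}
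$$

Let Λ_M and U_M consist of the points of Λ and of [−1,1]^{2m}, respectively, whose coordinates are multiples of 1/M. Note that e₁ ∈ Λ_M.

For λ ∈ Λ_M, an eigendecomposition gives

$$
A(\lambda)=A(\lambda)_+-W_\lambda^TW_\lambda,\qquad W_\lambda\in\mathbb R^{2m\times n},\quad \|W_\lambda\|\le1 .
$$

For u ∈ U_M, the function h_λ(x) + ‖W_λx − u‖² is therefore convex. Define the compact convex sets

$$
C(\lambda,u)=\{x\in\mathbb B:\ \|W_\lambda x-u\|^2\le\theta,\ \ h_\lambda(x)+\|W_\lambda x-u\|^2\le\theta\},
$$

$$
C_0=\{x\in\mathbb B:\ h_1(x)+h_i(x)\le0,\ i=2,\dots,m\}.
$$

Clearly F ⊆ C₀. Rounding W_λx to the grid shows that

$$
F\subseteq\bigcup_{u\in U_M}C(\lambda,u)\qquad\text{for each }\lambda\in\Lambda_M. \tag{3.2}
$$

**Definition 3.1** (the hierarchy). For a compact convex set C, let D₀(C) = C and

$$
D_{r+1}(C)=\bigcap_{\lambda\in\Lambda_M}\operatorname{co}\bigcup_{u\in U_M}D_r\big(C\cap C(\lambda,u)\big).
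$$

The relaxation of depth r is K_r = D_r(C₀).

Subdivision along negative eigenvectors is a standard device [20, 23], and the formulation below is the conic version of that of Balas [3]. The new point is the bound on the depth.

**Lemma 3.1** (SOCP relaxation). *The set K_r contains F and has an SOCP representation of size O(n(m + r)(2M + 1)^{3mr}).*

*Proof.* By (3.2) and induction, F ∩ C ⊆ D_r(C) ⊆ C.

Consider the tree of depth r in which the children of each node are indexed by the pairs (λ,u). Give each node ν variables (x_ν,t_ν), equal to (x,1) at the root. At each internal node, impose

$$
(x_\nu,t_\nu)=\sum_{u\in U_M}(x_{\nu,\lambda,u},\,t_{\nu,\lambda,u})\qquad\text{for every }\lambda\in\Lambda_M .
$$

At each leaf, impose ‖x_ν‖ ≤ t_ν and the homogenized constraints of C₀ and of the r sets C(λ,u) on its path. Here ‖Rx‖² + aᵀx + α ≤ 0 is homogenized as the rotated cone constraint ‖Rx‖² ≤ t(−aᵀx − αt), with both factors nonnegative.

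Since t_ν = 0 forces x_ν = 0, induction from the leaves shows that this system projects onto K_r. There are at most (2M + 1)^{3mr} leaves. Each has O(m + r) constraints of size O(n). ∎

To bound the depth, we use a determinant potential in the m-dimensional space of constraint values, in the spirit of volumetric cutting plane methods [22]. The image of a convex set under (h₁,…,h_m) need not be convex. The next lemma requires only approximate concavity along the multipliers already chosen.

Let P be a nonempty compact convex set and let ρ : P → ℝᵐ be continuous. Write φ_λ = λᵀρ. For a finite spanning set 𝓛 ⊂ ℝᵐ, and a point z at which φ_λ(z) > 0 for all λ ∈ 𝓛, define

$$
\Psi_{\mathcal L}(z)=\max_{\lambda^1,\dots,\lambda^m\in\mathcal L}\ \frac{|\det(\lambda^1,\dots,\lambda^m)|}{\prod_{s=1}^m\varphi_{\lambda^s}(z)} .
$$

**Lemma 3.2** (growth of the potential). *Let γ = 1/(64m). Suppose that for each λ ∈ 𝓛 the function φ_λ is positive on P and*

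$$
\varphi_\lambda\Big(\frac{z+z'}2\Big)\ge\Big(1-\frac\gamma m\Big)\frac{\varphi_\lambda(z)+\varphi_\lambda(z')}2\qquad(z,z'\in P). \tag{3.3}
$$

*Let z minimize Ψ_𝓛 over P, with value ψ, and let μ ∈ ℝᵐ satisfy φ_μ(z) ≤ 0. Then*

$$
\Psi_{\mathcal L\cup\{\mu\}}(z')\ge(1+\gamma)\psi\qquad\text{for every }z'\in P\text{ with }\varphi_\mu(z')>0 .
$$

*Proof.* Suppose that the conclusion fails at z′. Let λ¹,…,λᵐ attain the maximum defining Ψ_𝓛((z + z′)/2), which is at least ψ. Put

$$
D=|\det(\lambda^1,\dots,\lambda^m)|,\qquad a_s=\varphi_{\lambda^s}(z),\qquad b_s=\varphi_{\lambda^s}(z'),
$$

$$
\alpha=\frac{D}{\psi\prod a_s},\qquad \beta=\frac{D}{\psi\prod b_s},\qquad G=\prod_{s=1}^m\frac{(a_s+b_s)^2}{4a_sb_s}.
$$

Then α ≤ 1, β < 1 + γ and G ≥ 1. By (3.3),

$$
D\ge(1-\gamma)\,\psi\prod_s\frac{a_s+b_s}2,
$$

which gives αβ ≥ (1 − γ)²G. Consequently

$$
\beta\ge(1-\gamma)^2,\qquad G\le\frac{1+\gamma}{(1-\gamma)^2}\le1+4\gamma . \tag{3.4}
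$$

Let r_s = a_s/b_s. Since G ≥ 1 + Σ(1 − r_s)²/(4r_s), we get Σ(1 − r_s)²/r_s ≤ 16γ. In particular, r_s ≤ 2 for all s. The Cauchy–Schwarz inequality now yields

$$
\sum_s|1-r_s|\le\sqrt{2m\cdot16\gamma}=1/\sqrt2 . \tag{3.5}
$$

Write μ = Σξ_sλˢ. Replacing λˢ by μ multiplies D by |ξ_s|. The failure of the conclusion at z′ therefore gives

$$
\beta\,\frac{|\xi_s|b_s}{\varphi_\mu(z')}<1+\gamma .
$$

By (3.4), |ξ_s|b_s ≤ (1 + 4γ)φ_μ(z′) for each s. Using (3.5), we obtain

$$
\varphi_\mu(z')\le\varphi_\mu(z')-\varphi_\mu(z)=\sum_s\xi_sb_s(1-r_s)\le\frac{1+4\gamma}{\sqrt2}\,\varphi_\mu(z')<\varphi_\mu(z'),
$$

a contradiction. ∎

**Theorem 3.1** (dimension-free convergence). *Let the system be normalized, let 0 < ε ≤ 1, let M be given by (3.1), and put r = ⌈65m² ln(16M)⌉. Then*

$$
F\subseteq K_r\subseteq\operatorname{co}F_\varepsilon ,
$$

*and K_r has an SOCP representation of size n·exp(O(m³ log²(m/ε))).*

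*Proof.* Lemma 3.1 gives the size and the first inclusion. Suppose that the second fails. As co F_ε is compact, some closed halfspace H meets K_r and misses co F_ε. Put

$$
\rho(x)=(\kappa-h_1(x),\dots,\kappa-h_m(x)),
$$

so that φ_λ = κ − h_λ for λ ∈ Δ_m.

*Step 1: Every z ∈ 𝔹 ∩ H admits μ ∈ Λ_M with φ_μ(z) ≤ 0.* By Lemma 2.1, h_λ(z) > ε for some λ ∈ Λ. Obtain μ ∈ Δ_m by rounding λ₂,…,λ_m down to multiples of 1/M and adding the removed weight to λ₁. Then

$$
A(\mu)-A(\lambda)=\sum_{i\ge2}(\lambda_i-\mu_i)(I-A_i)\succeq0,
$$

so μ ∈ Λ_M. Moreover, h_μ(z) ≥ h_λ(z) − 6m/M > κ.

*Step 2: On C(λ,u), we have φ_λ ≥ κ/2, and (3.3) holds.* On this set h_λ ≤ θ ≤ κ/2, which gives the first claim. Also, h_λ lies between a convex function and that function minus θ. Hence the value of φ_λ at a midpoint is at least the average of its endpoint values minus θ. This proves (3.3), since 2θ/κ = 1/M ≤ γ/m.

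*Step 3: Following one branch.* Let

$$
\mathcal L_0=\{e_1\}\cup\{(e_1+e_i)/2: i=2,\dots,m\}.
$$

For λ ∈ 𝓛₀, the function φ_λ is concave and is at least κ on C₀. We construct compact convex sets C_k ⊆ C₀ and finite sets 𝓛_k ⊂ Δ_m, for k = 0,…,r, such that

- D_{r−k}(C_k) meets H, and
- for each λ ∈ 𝓛_k, both φ_λ ≥ κ/2 and (3.3) hold on C_k.

These conditions hold for k = 0. They imply that P_k = C_k ∩ H is nonempty. Let z_k minimize Ψ_{𝓛_k} over P_k, with value ψ_k.

For k < r, Step 1 gives μ ∈ Λ_M with φ_μ(z_k) ≤ 0. The complement of H is convex, so Definition 3.1 provides u ∈ U_M such that D_{r−k−1}(C_k ∩ C(μ,u)) meets H. Set

$$
C_{k+1}=C_k\cap C(\mu,u),\qquad \mathcal L_{k+1}=\mathcal L_k\cup\{\mu\}.
$$

Step 2 gives the second condition for k + 1. Lemma 3.2, applied to P_k, gives ψ_{k+1} ≥ (1 + γ)ψ_k.

*Step 4: Bounding the potential.* The vectors of 𝓛₀ have determinant 2^{1−m}, and φ_λ ≤ 4 on 𝔹. So ψ₀ ≥ 8^{−m}. By Hadamard's inequality, ψ_r ≤ (2/κ)ᵐ. Therefore

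$$
(1+\gamma)^r\le(16/\kappa)^m<(16M)^m .
$$

Since ln(1 + γ) ≥ 1/(65m), this contradicts the choice of r. ∎

**Remark 3.1.** The construction uses only the constraint data and eigendecompositions of the matrices A(λ) on the grid. It needs no feasible point. In particular, if F_ε is empty, then the SOCP is infeasible.

## 4. Separable problems with many constraints

The bound of Theorem 3.1 is exponential in a power of m. For the separable systems of [16], we now obtain polynomial dependence on m at every fixed accuracy.

After an orthogonal change of variables, all A_i are diagonal. Write x² = (x₁²,…,xₙ²) and

$$
\widehat F_\varepsilon=\{(x,x^2):x\in F_\varepsilon\},\qquad \widehat F=\widehat F_0 .
$$

Every separable quadratic objective is an affine function of (x,x²).

We use the rounding argument of Lovász, Spencer and Vesztergombi [19]. Below, G_J denotes the submatrix of G with columns in J.

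**Lemma 4.1** (rounding). *Let G ∈ ℝ^{m×n}. Suppose that each J ⊆ {1,…,n} admits χ ∈ {±1}^J with ‖G_Jχ‖_∞ ≤ D. Then each ξ ∈ [−1,1]ⁿ is a convex combination of sign vectors χ satisfying ‖G(χ − ξ)‖_∞ ≤ 2D.*

*Proof.* Suppose first that all the numbers ξ_l + 1 are multiples of 2^{−j}, where j ≥ 0. Let J index the odd multiples, and extend the corresponding signs χ by zero. Then ξ is the midpoint of the points ξ ± 2^{−j}χ, which lie in the cube and on the next coarser grid. Repeating this down to j = 0 produces sign vectors, with total error at most 2D.

The general case follows by taking limits, since there are finitely many sign vectors. ∎

**Theorem 4.1** (separable systems). *Let the system be normalized with diagonal Hessians, and let 0 < ε ≤ 1. There is a set K with an SOCP representation of size n·m^{O(1/ε²)} such that*

$$
\widehat F\subseteq K\subseteq\operatorname{co}\widehat F_\varepsilon . \tag{4.1}
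$$

*Proof.* Put L = ⌈ln(4m)⌉ and τ = ε/(36√L). For a center w with ‖w‖ ≤ 2, we have ‖∇h_i(w)‖ ≤ 5. Order the entries of this gradient by decreasing absolute value, and let S_{i,s}(w) index the first s of them.

For (x,y) ∈ ℝ^{2n}, write v_l = y_l − 2w_lx_l + w_l². Let K(w) be the set defined by

$$
x_l^2\le y_l\ \ (l\le n),\qquad \sum_l(A_i)_{ll}\,y_l+a_i^Tx+\alpha_i\le0\ \ (i\le m), \tag{4.2}
$$

$$
\sum_{l\in S_{i,s}(w)}v_l\le\tau^2(s+L)\qquad(i\le m,\ 1\le s\le n). \tag{4.3}
$$

This is the standard SOCP relaxation (4.2) with mn extra linear inequalities. It is compact because of the constraint with i = 1.

*Step 1: Each K(w) lies in $\operatorname{co}\widehat F_\varepsilon$.* Let (x,y) ∈ K(w). Since v_l ≥ (x_l − w_l)², we can write x_l = w_l + ξ_l√v_l with ξ ∈ [−1,1]ⁿ. For a sign vector χ, put x_l^χ = w_l + χ_l√v_l. Then

$$
(x_l^\chi)^2=w_l^2+v_l+2w_l\chi_l\sqrt{v_l}.
$$

Thus (x^χ,(x^χ)²) is an affine function of χ, and this function takes the value (x,y) at ξ. By (4.2),

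$$
h_i(x^\chi)\le\big(G(\chi-\xi)\big)_i,\qquad\text{where } G_{il}=(\nabla h_i(w))_l\sqrt{v_l}.
$$

It suffices to verify the hypothesis of Lemma 4.1 with D = ε/2.

Fix i, and relabel the coordinates so that d = ∇h_i(w) is in the order chosen above. By (4.3) and the Cauchy–Schwarz inequality,

$$
\sum_{l\le L}|G_{il}|\le5\tau\sqrt{2L}.
$$

If n > L, put ω_l = d²_{max{l,L}}. This sequence is nonincreasing, and both Σω_l and Lω₁ are at most 25. Summation by parts with (4.3) gives

$$
\sum_{l>L}G_{il}^2\le\sum_l\omega_lv_l\le\tau^2\Big(\sum_l\omega_l+L\omega_1\Big)\le50\tau^2 .
$$

Take independent uniform signs on any column set J. By Hoeffding's inequality, the signed sum of the G_{il} with l ∈ J and l > L exceeds 10τ√L in absolute value with probability at most 2e^{−L} ≤ 1/(2m). A union bound over i gives signs with

$$
\|G_J\chi\|_\infty\le(5\sqrt2+10)\tau\sqrt L\le\varepsilon/2 .
$$

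*Step 2: Choosing the centers.* In each s-dimensional coordinate subspace, fix a 1/2-net of the unit sphere with at most 5ˢ elements. A *move* from w selects i, s, and a net vector u supported on S_{i,s}(w). It leads to w + τ√(s + L) u and has *cost* s + L.

Let 𝒲 be the set of points reachable from 0, within the ball of radius 2, by moves of total cost at most 4/(3τ²). From any center, the number of moves of cost j is at most m5^{j−L} ≤ 5ʲ. So at most 10ʲ sequences have total cost j, and

$$
|\mathcal W|\le\exp(O(\tau^{-2}))=m^{O(1/\varepsilon^2)} .
$$

*Step 3: The sets K(w), w ∈ 𝒲, cover $\widehat F$.* This is an energy decrement argument, as in [13]. Let x ∈ F and start at w = 0. If (x,x²) ∉ K(w), then (4.3) fails for some i and s. The restriction of x − w to S_{i,s}(w) then has norm greater than η = τ√(s + L). A net vector u nearest to its direction satisfies uᵀ(x − w) ≥ 7η/8. Hence

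$$
\|x-w-\eta u\|^2\le\|x-w\|^2-\tfrac34\tau^2(s+L).
$$

Make this move and repeat. The squared distance starts at ‖x‖² ≤ 1. So the centers stay in the ball of radius 2, and the total cost never exceeds 4/(3τ²). The process therefore stops at some w ∈ 𝒲 with (x,x²) ∈ K(w).

Finally, let K be the convex hull of the sets K(w), w ∈ 𝒲. It satisfies (4.1), and its disjunctive formulation has size O(mn|𝒲|). ∎

## 5. Optimality of the separable hierarchy

We now show that no SOCP satisfying (4.1) can improve the exponent in Theorem 4.1 by more than a constant factor, provided m is large enough. We use two known results.

A *conical d-junta* on {±1}ᵇ is a sum of nonnegative functions, each depending on at most d variables. Let deg₊ f be the least d for which f is a conical d-junta. Let rank₊ denote nonnegative rank, and write [Q] = {1,…,Q}.

**Fact A** (Grigoriev [15], Schoenebeck [21]). There are an integer Δ and a constant c₀ > 0 with the following property. For every large b, there is a system of Δb parity equations on {±1}ᵇ, each in three distinct variables, whose violated fraction V satisfies

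- V ≥ 0.4 everywhere, and
- deg₊(V − δ) ≥ c₀b for all 0 < δ ≤ 0.4.

**Fact B** (Kothari, Meka and Raghavendra [18]). There are constants c₁, C₁ > 0 with the following property. For each power of two Q ≥ b^{C₁}, there is a map g : [Q]² → {±1} such that every f : {±1}ᵇ → ℝ₊ of mean one satisfies

$$
\operatorname{rank}_+\Big[f\big(g(X_1,Y_1),\dots,g(X_b,Y_b)\big)\Big]_{X,Y\in[Q]^b}\ \ge\ Q^{\,c_1(\deg_+(f+1/b)-8\deg f)} .
$$

The passage from SOCP size to nonnegative rank combines the factorization method of [14] with a rescaling of the kind used in [10].

**Lemma 5.1.** *Let K have an SOCP representation of size N ≥ 1. Consider finitely many points p_Y ∈ K and finitely many affine functions ℓ_X that are nonnegative on K, with ℓ_X(p_Y) ≤ 1. Then*

$$
\operatorname{rank}_+\big[\ell_X(p_Y)+0.05\big]=O(N^{3/2}).
$$

*Proof.* Identify each cone with the 2 × 2 positive semidefinite cone, and replace it by the smallest face containing its feasible values. Slater's condition then holds, so conic duality gives

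$$
\ell_X(p_Y)=\beta_X+\sum_{j=1}^N\langle Z_j(X),B_j(Y)\rangle,\qquad \beta_X\ge0,\quad Z_j(X),\,B_j(Y)\succeq0 .
$$

Each summand lies in [0,1]. Put δ = 1/(40N), fix j, and drop this index. It suffices to show that ⟨Z(X),B(Y)⟩ + 2δ has nonnegative rank O(δ^{−1/2}).

If every convex combination of the B(Y) is singular, then the B(Y) are multiples of one matrix, and the claim is clear. Otherwise, apply a congruence so that I maximizes the determinant over their convex hull, and transform the Z(X) dually. Then tr B(Y) ≤ 2 by optimality, and tr Z(X) = ⟨Z(X),I⟩ ≤ 1. Write

$$
\langle Z(X),B(Y)\rangle+2\delta=\langle Z(X)+\delta I,B(Y)\rangle+\delta\,(2-\operatorname{tr}B(Y)).
$$

The last term has nonnegative rank at most one.

The trace-one positive semidefinite matrices form a disc. After trace normalization, Z(X) + δI lies in the concentric disc shrunk by the factor 1/(1 + 2δ). It therefore lies in a fixed regular polygon with O(δ^{−1/2}) vertices inscribed in the original disc. Expanding in these vertices gives the required nonnegative factorization. ∎

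**Theorem 5.1** (matching lower bound). *There are absolute constants c, C, ε₀ > 0 such that the following holds for all 0 < ε ≤ ε₀ and all integers m ≥ ε^{−C}. There is a normalized system of m inequalities in at most m variables, with diagonal Hessians, for which every SOCP representation of a set K satisfying (4.1) has size at least m^{c/ε²}.*

*Proof.* Let b be the largest integer for which σ = (2Δb)^{−1/2} is at least 1000ε. Then b = Θ(ε^{−2}). Take the E = Δb equations of Fact A. Let Q ≥ max{E, b^{C₁}} be a power of two, to be fixed below.

*Step 1: The system.* A *label* u ∈ [Q]³ for an equation e assigns values in [Q] to its three variables. Labels of two distinct equations *conflict* if they differ on a shared variable.

For d = ⌈48 ln Q⌉, there are unit vectors c_u ∈ ℝᵈ with c_uᵀc_{u′} ≤ 1/2 whenever u ≠ u′. Indeed, normalized random sign vectors have this property with positive probability. Let 𝒩 be a 0.01-net of the unit sphere of ℝᵈ with at most 201ᵈ elements.

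Use variables x_e ∈ ℝᵈ and z_{e,u} ∈ ℝ. Impose the unit ball constraint, together with

$$
\sum_e\|x_e\|^2\ge\tfrac12, \tag{5.1}
$$

$$
w^Tx_e\le\sigma\max_u w^Tc_u\qquad\text{for all }e\text{ and }w\in\mathcal N, \tag{5.2}
$$

$$
c_u^Tx_e+c_{u'}^Tx_{e'}\le\tfrac32\sigma\qquad\text{whenever }(e,u)\text{ and }(e',u')\text{ conflict}, \tag{5.3}
$$

$$
c_u^Tx_e-z_{e,u}\le\tfrac12\sigma\qquad\text{for all }e,u. \tag{5.4}
$$

After (5.3) and (5.4) are divided by two, the system is normalized, and its Hessians are diagonal. It has at most Q^{C₂} constraints and at most Q^{C₂} variables, for an absolute constant C₂.

Let Q be the largest power of two with Q^{C₂} ≤ m. The required lower bound on Q holds if C is large enough. Repeat constraints to obtain exactly m of them.

Each Y ∈ [Q]ᵇ induces a label u_e for every equation e. It gives a feasible point with x_e = σc_{u_e}, z_{e,u_e} = σ/2, and all other z_{e,u} equal to zero. Let $p_Y\in\widehat F$ be the lift of this point.

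*Step 2: Decoding a point of F_ε.* Such a point violates (5.2)–(5.4) by at most 2ε ≤ 0.002σ. Applying (5.2) to a net vector nearest to the direction of x_e gives ‖x_e‖ ≤ 1.003σ. By (5.1), the average of ‖x_e‖²/σ² is at least 0.998. Hence at least 0.95E equations satisfy ‖x_e‖ ≥ 0.9σ. Call these equations *good*.

For a good e, the same net vector w satisfies wᵀc_u ≥ 0.897 for some label u = u(e), by (5.2). Thus

$$
c_{u(e)}^Tx_e\ge0.9\sigma\,(0.897-0.01)\ge0.79\sigma .
$$

By (5.3), no two of these labels conflict, so they are all induced by a single Y′ ∈ [Q]ᵇ. By (5.4), z_{e,u(e)} ≥ 0.288σ for every good e.

*Step 3: Valid inequalities.* Fix X ∈ [Q]ᵇ. Call (e,u) *violating* if e fails when each of its variables k is given the sign g(X_k,u_k), where u_k is the value that u assigns to k. Define

$$
\ell_X=\frac4{\sigma^2E}\sum_{(e,u)\text{ violating}}z_{e,u}^2-0.1 .
$$

This is an affine function of the lifted variables.

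Write g(X,Y) for the vector with entries g(X_k,Y_k). In Step 2, the assignment g(X,Y′) violates at least 0.4E equations, of which at least 0.35E are good. So on $\widehat F_\varepsilon$,

$$
\ell_X\ge4(0.288)^2(0.35)-0.1>0 .
$$

By (4.1), ℓ_X is nonnegative on K. Moreover, ℓ_X(p_Y) = V(g(X,Y)) − 0.1 ≤ 1.

*Step 4: The rank bound.* The function f = (V − 0.05)/0.45 is nonnegative, has mean one, and has degree at most three. For large b, Fact A gives deg₊(f + 1/b) ≥ c₀b. If K has a representation of size N, then Lemma 5.1 and Fact B give

$$
Q^{c_1(c_0b-24)}=O(N^{3/2}).
$$

Since log Q = Θ(log m) and b = Θ(ε^{−2}), the theorem follows. ∎

## 6. Applications to minimax quadratic problems

Scale the data of (P) so that the quadratic, linear and constant coefficients of each f_i and g_j satisfy the bounds in (1.1). Let v(c) be the optimal value of (P). Let v_δ(c) be the optimal value under the relaxed constraints g_j(x) ≤ δ and ‖x‖² ≤ 1 + δ. A minimum over the empty set is +∞.

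**Corollary 6.1** (SOCP hierarchies for (P)). *Let the data be scaled as above, let m = p + q + 2, and let 0 < δ ≤ 1. There is an SOCP-representable set R_δ ⊂ ℝ^{n+1}, independent of c, such that*

$$
v_\delta(c)-\delta\ \le\ \min\{c^Tx+t:(x,t)\in R_\delta\}\ \le\ v(c)\qquad\text{for all }c\in\mathbb R^n .
$$

*Its size is n·exp(O(m³ log²(m/δ))). If one orthogonal matrix diagonalizes all the Hessians, then size n·m^{O(1/δ²)} is also attainable.*

*The SOCP values converge to v(c) as δ → 0. If q = 0 and ‖c‖ ≤ 1, the error is at most 3δ.*

*Proof.* In the variable w = (x,t)/4, consider the m functions

$$
\|w\|^2-1,\qquad \frac{\|x\|^2-1}{16},\qquad \frac{f_i(x)-t}{16},\qquad \frac{g_j(x)}{16}.
$$

They form a normalized system. Its feasible set contains (x, max_i f_i(x))/4 for each feasible x, because |f_i(x)| ≤ 3. Apply Theorem 3.1 or Theorem 4.1 with ε = δ/16, project onto w if necessary, and rescale. This gives the inequalities and the sizes.

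By compactness, v_δ(c) → v(c) as δ → 0. If q = 0, replacing x by x/√(1 + δ) restores feasibility and changes the objective by at most δ(3 + ‖c‖)/2. This proves the last claim. ∎

The two-trust-region problem is the case p = q = 1. Its hierarchy has size n·exp(O(log²(2/δ))), with no assumption relating the three Hessians. The minimax extended trust-region and max dispersion problems of [16] are separable. At each fixed δ, their hierarchies have polynomial size for any number of objective pieces and linear constraints, and the dimension conditions of [16] are not needed.

## 7. Conclusion

Minimax quadratic problems over a ball have convergent SOCP hierarchies of size linear in the dimension, without hidden convexity, when accuracy is measured by normalized constraint violation. For a fixed number of arbitrary quadratics, the depth is logarithmic and the size is quasi-polynomial in 1/ε.

For separable systems with small ε and m ≥ ε^{−C}, the best worst-case size of a relaxation serving all separable objectives is m^{Θ(1/ε²)}, up to the factor n. We have not proved a matching lower bound for fixed m. In particular, we do not know whether log²(1/ε) in Theorem 3.1 can be replaced by log(1/ε).
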